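# Oracle inequalities for empirical risk minimization beyond the isomorphic method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact oracle inequalities for empirical risk minimization (ERM) with the squared loss in a convex, symmetric class. The noise is subgaussian and the model may be misspecified. We consider the range in which the residual is below the noise level.

For classes of linear functionals of a gaussian vector, and sample sizes $N$ at least the Dvoretzky dimension of the class, we determine the worst-case residual of ERM up to absolute constants and an additive $1/N$. It never exceeds the order of the bound given by the isomorphic method, and it can be as small as the square of that bound.

For general subgaussian classes we strengthen the upper bound. We also show that, when it is not of order $1/N$ or $1$, the isomorphic bound is attained by ERM itself in every finite-dimensional class whose localized gaussian average is carried by $e^N$ points.

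## 1 Introduction

An oracle inequality compares a function chosen from data with the best function in a given class. Let $F$ be a class of functions on $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a target. Given $N$ independent copies of $(X,Y)$, ERM selects a minimizer $\hat f\in F$ of
$$P_N\ell_f=\frac1N\sum_{i=1}^N(f(X_i)-Y_i)^2 .$$
Let $f^*$ minimize the true risk in $F$, and put
$$\xi=Y-f^*(X),\qquad \mathcal E(f)=\mathbb E(f(X)-Y)^2-\mathbb E\xi^2 .$$
An exact oracle inequality is a bound on $\mathcal E(\hat f)$, which we call the *residual*.

Throughout, $F\ne\{0\}$ is compact in $L_2(\mu)$, convex and symmetric. It is also $L$-subgaussian: $\|h\|_{\psi_2}\le L\|h\|$ on its span, where $\|\cdot\|$ is the $L_2(\mu)$ norm. Unless stated otherwise the span is finite-dimensional, and no constant depends on its dimension. We call $F$ *gaussian* if $(f(X))_{f\in F}$ is a centred gaussian process.

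A target is *admissible* if $\|\xi\|_{\psi_2}\le2$. Other noise levels follow by rescaling. The noise need not be centred or independent of $X$. Let $\varphi(F)$ be the infimum of all $a$ such that, for every admissible target, with probability at least $1/2$ every empirical minimizer satisfies $\mathcal E(\hat f)\le a$.

Write $w(T)=\mathbb E\sup_{f\in T}G_f$ for the canonical gaussian process, and set
$$F(x,r)=\{f\in F:\|f-x\|\le r\},\qquad r_*=\inf\{r\ge N^{-1/2}: w(F(0,r))\le\sqrt N r^2\}.$$

Mendelson [11, Theorem A] used the isomorphic method to prove an exact oracle inequality for ERM. Its residual is at least of order $r_*^2$, and in the range considered here Lecué and Mendelson [8] obtained $r_*^2$ itself. The same fixed point governs the recent procedures for heavy-tailed problems in [1, 14]. In the other direction, [11, Theorem B] shows that the isomorphic method cannot do better when the localizations of $F$ have small "skeletons", that is, finite subsets carrying their gaussian average. That result limits a method of proof, and leaves three questions about the algorithm.

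1. Does ERM satisfy a better inequality than the isomorphic one?
2. What is its true residual?
3. Can that residual be read from the size of the class?

Our answers use the following parameters.

**Definition 1.1.** For $k\ge1$ let
$$S_k(r)=\max\{w(T):T\subset F(0,r),\ |T|\le e^k\},\qquad s=\inf\{r\ge N^{-1/2}:S_N(r)\le\sqrt Nr^2\}.$$
For $x$ in the span of $F$ let
$$p(x)=\sup_{d\ge \operatorname{dist}(x,F)}\Big(\frac{w(F(x,d))}{\sqrt N}-d\Big),$$
and put
$$\rho=\max_{x\in F}p(x),\qquad v=\sup_{a,b\in F}\Big(p(b)-p\big(\tfrac{a+b}2\big)-\|a-b\|^2\Big),\qquad \Phi=s^2+\rho^2+v .$$

The parameter $s$ measures the complexity carried by $e^N$ points. The function $p$ measures the finer complexity near $x$. Its size is $\rho$, and $v$ measures how much it varies over $F$. Corollary 4.4 shows that if $r_*\le1$, then
$$r_*^2\sim s^2+\rho\qquad\text{and}\qquad \Phi\le3r_*^2. \tag{1.1}$$
Thus the isomorphic method pays for the size of $p$. In gaussian classes, ERM pays only for its variation and for the square of its size.

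**Theorem A.** *Given $L,\sigma\ge1$, there is $K=K(L,\sigma)$ with the following property. Let $\|\xi\|_{\psi_2}\le\sigma$ and $K/N\le R^2\le1$. Assume one of the following.*

1. *$F$ is gaussian and $K\Phi\le R^2$.*
2. *$F$ is $L$-subgaussian, possibly infinite-dimensional, $w(F(0,R))\le\sqrt NR/K$, and some set $T$ satisfies*
$$F(f^*,R)\subset F(f^*,R^2/K)+T,\qquad w(T)\le\sqrt NR^2/K .$$

*Then, with probability at least $1-4\exp(-NR^2/K)$, every empirical minimizer satisfies $\mathcal E(\hat f)\le R^2$.*

When $2Kr_*\le1$, the choice $T=F(f^*,R)-f^*$, $R=2Kr_*$ in part 2 recovers the known inequality. The next theorem shows that part 1 is sharp, with no skeleton assumption.

**Theorem B.**

1. *If $F$ is gaussian and $w(F)\le\sqrt N\max_{f\in F}\|f\|$, then, with absolute constants,*
$$\min\{\varphi(F)+1/N,\,1\}\sim\min\{\Phi,\,1\}.$$
2. *Given $L,B\ge1$, there are $c_1,c_2>0$ with the following property. If $F$ is $L$-subgaussian, $\rho\le Bs^2$ and $c_1/\sqrt N\le r_*\le c_2$, then $\varphi(F)\sim_{L,B}r_*^2$.*

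Up to a constant, the condition in part 1 is the standing assumption $N\ge k^*(F)$ of [11]. The condition $\rho\le Bs^2$ holds for every class of dimension at most $N$, since then $\rho=0$. It also holds if $e^N$ points carry a fixed proportion of $w(F(0,r_*))$, since then $s\gtrsim r_*$. By comparison, the skeletons in [11] have cardinality $\exp(O(Nr_*^2))$ at this level, and the conclusion there concerns only the isomorphic method.

The answer to the third question is negative.

**Theorem C.** *For every sufficiently large $N$ there are gaussian classes $F_1\subset F_2\subset2F_1$, both with $r_*^2\sim N^{-1/2}$, such that*
$$\varphi(F_1)\sim N^{-1/2}\qquad\text{and}\qquad\varphi(F_2)\lesssim N^{-1}.$$
*For $F_2$, the upper bound holds under every isotropic $L$-subgaussian design, with a constant depending on $L$.*

We leave the non-exact inequality of [11] unchanged. We also do not determine $\varphi(F)$ for non-gaussian classes with $\rho\gg s^2$.

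Several earlier results are close in spirit. Bartlett and Mendelson [2] showed that a direct analysis of the loss class of a fixed target can beat the isomorphic bound. For well-specified models, Chatterjee [4] described the error of least squares in the gaussian sequence model by localized gaussian averages. Han [6] treated gaussian designs, and Kur and Rakhlin [7] proved general lower bounds. The closest antecedent of $v$ is due to Prasadan and Neykov [15], who describe the worst-case error in the well-specified sequence model by comparing local averages at different centres. Mendelson [13] improved on $r_*^2$ by a different procedure when the noise is orthogonal to the class. Perturbing the target to obtain lower bounds for ERM goes back at least to [10]. Here the algorithm is ERM and the target is arbitrary, and misspecification is what brings in the term $s^2$.

The upper bounds compare a candidate with a data-dependent competitor, rather than with $f^*$. For gaussian classes, the Dvoretzky–Milman theorem shows that a tiny neighbourhood of $x$ projects onto an approximate Euclidean ball in $\mathbb R^N$. ERM therefore behaves as if it carried the penalty $-p$. The main difficulty in the lower bound is to show that fine structure, however rich, cannot remove the term $s^2$.

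Section 3 contains the comparison inequality used for that step, and Section 4 studies $p$. Theorem A is proved in Section 5, and Theorems B and C in Section 6.

## 2 Notation

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\sim$, are absolute unless a dependence is announced. Set
$$\tau=N^{-1/2},\qquad S=S_N,\qquad W(r)=\tau\,w(F(0,r)),\qquad \|h\|_N^2=P_Nh^2 .$$
Using an orthonormal basis, we identify the span of $F$ with $\mathbb R^n$ and write $h(X)=\langle h,X\rangle$. If $F$ is gaussian, then $X$ is standard gaussian. The letters $g,g'$ denote independent standard gaussian vectors.

Convexity and symmetry give $F(a,r)-a\subset2F(0,r)$ for $a\in F$. They also show that $W(r)/r$ and $S_k(r)/r$ are nonincreasing. Hence
$$\tau S(r)\le s\max\{r,s\}\ \text{ for all }r,\qquad \tau S(r)\ge sr\ \text{ if }r<s\text{ and }s>\tau. \tag{2.1}$$

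We use two known theorems. The first is the subgaussian case of the quadratic and multiplier inequalities in [5, 12].

**Theorem 2.1.** *Let $H$ be a subset of the span of an $L$-subgaussian class, with $\|h\|\le d$ on $H$. Let $\xi\in L_{\psi_2}$, not necessarily independent of $X$. For $1\le t\le N$ put $\Lambda=\tau(w(H)+d\sqrt t)$. With probability at least $1-e^{-t}$,*
$$\sup_H\big|\|h\|_N^2-\|h\|^2\big|\le CL^2(d\Lambda+\Lambda^2),\qquad \sup_H|P_N\xi h-\mathbb E\xi h|\le CL\|\xi\|_{\psi_2}\Lambda .$$

The second is a form of the Dvoretzky–Milman theorem. It is the two-sided Chevet inequality [17, Chapter 11] combined with gaussian concentration.

**Theorem 2.2.** *Let $\Gamma$ be an $N\times n$ standard gaussian matrix and let $Q\subset dB_2^n$. With probability at least $1-2e^{-3N}$,*
$$\sup_{z\in S^{N-1}}\Big|\sup_{h\in Q}\langle z,\Gamma h\rangle-w(Q)\Big|\le Cd\sqrt N .$$

We also need four classical facts.

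- *Sudakov's inequality* [9]. An $\varepsilon$-separated set $T$ satisfies $w(T)\ge c\varepsilon\sqrt{\log|T|}$.
- *Gaussian concentration.* A $d$-Lipschitz function $V$ of $g$ satisfies $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2d^2/2}$. In particular, its variance is at most $d^2$.
- *The Sudakov–Fernique inequality* [3]. If two gaussian processes have the same mean function, the one with larger $L_2$ increments has the larger expected supremum.
- *Kirszbraun's theorem.* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

## 3 Bounds on perturbed gaussian processes

Adding $\beta$ times an independent copy to a gaussian process raises its expected supremum by order $\beta^2$ times the gaussian average of the whole index set. That average may be too large for our purposes. For a perturbation of small norm, it can be replaced by the average of a net.

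**Lemma 3.1.** *Let $A\subset\mathbb R^n$ be compact, let $q:A\to\mathbb R$ be continuous, and let $\iota$ be a linear map into a Euclidean space. Let $T\subset A$ be finite. Assume that*

- *$\|t-t'\|\le2\|\iota t-\iota t'\|$ for all $t,t'\in T$;*
- *each $h\in A$ has some $t\in T$ with $\|h-t\|\le\varepsilon$ and $\|\iota h-\iota t\|\le\varepsilon$.*

*Let $Z=\mathbb E(g'|J)$, where $J$ is a function of $g'$. Then, for $\beta>0$,*
$$\mathbb E\sup_A\big(\langle g,\iota h\rangle+\beta\langle Z,h\rangle+q(h)\big)-\mathbb E\sup_A\big(\langle g,\iota h\rangle+q(h)\big)\le2\beta^2w(\iota T)+3\beta\varepsilon\,\mathbb E\|Z\| .$$

**Proof.** Let $P$ be the nearest point map onto $\operatorname{conv}(\iota T)$. Let $U$ be a $2$-Lipschitz extension of the map $\iota t\mapsto t$, and set $\psi=U\circ P\circ\iota$. Since $\psi(t)=t$ on $T$, we have $\|\psi(h)-h\|\le3\varepsilon$ on $A$.

We may therefore replace $\langle Z,h\rangle$ by $\langle Z,\psi(h)\rangle$ at a cost of $3\beta\varepsilon\mathbb E\|Z\|$. By Jensen's inequality, replacing $Z$ by $g'$ can then only increase the expected supremum.

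For $x=\iota h$ and $y=\iota h'$, the nearest point map satisfies $\|Px-Py\|^2\le\langle x-y,Px-Py\rangle$. Hence
$$\|x-y\|^2+\beta^2\|\psi(h)-\psi(h')\|^2\le\|x-y\|^2+4\beta^2\|Px-Py\|^2\le\|x-y+2\beta^2(Px-Py)\|^2 .$$
By the Sudakov–Fernique inequality,
$$\mathbb E\sup_A\big(\langle g,\iota h\rangle+\beta\langle g',\psi(h)\rangle+q(h)\big)\le\mathbb E\sup_A\big(\langle g,\iota h+2\beta^2P\iota h\rangle+q(h)\big).$$
The claim follows because $P\iota h\in\operatorname{conv}(\iota T)$. ∎

The perturbation we use is the centroid of a cell of an optimal finite set, as in vector quantization.

**Lemma 3.2.** *Let $\{t_j\}\subset F(0,r)$ attain $S_k(r)$. Let $J$ be the index maximizing $\langle g',t_j\rangle$, and put $Z=\mathbb E(g'|J)$. Then*
$$\mathbb EZ=0,\qquad\mathbb E\langle Z,h\rangle^2\le\|h\|^2\ \text{ for all }h,\qquad\mathbb E\|Z\|^2\le2k .$$
*Moreover, $\sup_{h\in F(0,r)}\langle Z,h\rangle$ has mean $S_k(r)$ and variance at most $r^2$.*

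**Proof.** The first two assertions follow from the definition and Jensen's inequality. If $z_j=\mathbb E(g'|J=j)$, Jensen's inequality also gives
$$e^{\|z_j\|^2}\le\mathbb E\big(e^{\langle z_j,g'\rangle}\,\big|\,J=j\big)\le e^{\|z_j\|^2/2}/\Pr(J=j).$$
Thus $\mathbb E\|Z\|^2$ is at most twice the entropy of $J$, and hence at most $2k$.

Let $t_j'$ maximize $\langle z_j,\cdot\rangle$ on $F(0,r)$. Then
$$\mathbb E\langle Z,t'_J\rangle=\mathbb E\langle g',t'_J\rangle\le S_k(r)=\mathbb E\langle Z,t_J\rangle .$$
So the supremum equals $\langle Z,t_J\rangle=\mathbb E(\max_j\langle g',t_j\rangle|J)$ almost surely. The maximum is $r$-Lipschitz in $g'$, which gives the variance bound. ∎

## 4 The geometry of the local averages

**Lemma 4.1.** *For $a\in F$, $R>0$ and $k\ge1$, the set $F(a,R)$ contains an $\varepsilon$-net $T$ with*
$$|T|\le e^k,\qquad w(T)\le2S_k(R),\qquad\varepsilon=CS_k(R)/\sqrt k .$$

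**Proof.** Every subset of $F(a,R)$ with at most $e^k$ points has gaussian average at most $2S_k(R)$. If $C$ is large, Sudakov's inequality excludes an $\varepsilon$-separated subset with $\lfloor e^k\rfloor$ points. Take a maximal $\varepsilon$-separated subset. ∎

**Lemma 4.2.** *The function $p$ is even, concave and $1$-Lipschitz on $\mathbb R^n$. On $F$ one has $0\le p\le p(0)=\rho$, and consequently $0\le v\le\rho$.*

**Proof.** For $0\le\lambda\le1$,
$$\lambda F(x,d)+(1-\lambda)F(x',d')\subset F\big(\lambda x+(1-\lambda)x',\,\lambda d+(1-\lambda)d'\big).$$
Hence $w(F(x,d))$ is jointly concave in $(x,d)$, and $p$ is concave. The Lipschitz bound follows from $F(x,d)\subset F(x',d+\|x-x'\|)$. Symmetry of $F$ makes $p$ even, so its maximum is at $0$. Taking $d=0$ gives $p\ge0$ on $F$. ∎

The next lemma says that $p$ dominates the gaussian process, up to an error involving only $e^N$ points.

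**Lemma 4.3.** *For $a\in F$ and $R>0$,*
$$\mathbb E\sup_{x\in F(a,R)}\big(\tau\langle g,x-a\rangle-p(x)\big)_+\le C\tau S(R).$$
*In particular,*
$$\tau w(F(a,R))\le\max_{F(a,R)}p+C\tau S(R),\qquad W(R)\le\rho+C\tau S(R). \tag{4.1}$$

**Proof.** Take the net $T$ of Lemma 4.1 with $k=N$, so that $\varepsilon=C\tau S(R)$. For $t\in T$, the variable $V_t=\sup_{x\in F(t,\varepsilon)}\langle g,x-t\rangle$ is $\varepsilon$-Lipschitz in $g$. By concentration and the definition of $p$,
$$\mathbb E\max_T(V_t-\mathbb EV_t)_+\le2\varepsilon\sqrt N,\qquad\tau\mathbb EV_t\le p(t)+\varepsilon .$$
For any $t_0\in T$ we also have $\mathbb E\max_T\langle g,t-a\rangle_+\le w(T)+w(\{t_0,a\})\le4S(R)$.

If $x\in F(t,\varepsilon)$, then $p(t)\le p(x)+\varepsilon$, so
$$\tau\langle g,x-a\rangle-p(x)\le\tau\langle g,t-a\rangle+\tau(V_t-\mathbb EV_t)+2\varepsilon .$$
Take suprema and expectations. ∎

**Corollary 4.4.** *If $r_*\le1$, then $s\le r_*$, $\rho\le r_*^2$, and (1.1) holds.*

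**Proof.** The first inequality is clear. For every $d$ we have $W(d)\le r_*\max\{d,r_*\}\le d+r_*^2$. Thus $v\le\rho\le r_*^2$ and $\Phi\le3r_*^2$. Conversely, (2.1) and (4.1) give $W(r)\le r^2$ at $r=C(s+\sqrt\rho)$. ∎

For $x\in F$, the function $d\mapsto w(F(x,d))$ is bounded and continuous. Fix a radius $d(x)$ at which the supremum defining $p(x)$ is attained.

**Lemma 4.5.** *There is an absolute $c>0$ such that, if $s\le c$, then $d(x)\lesssim s^2+\rho$ for every $x\in F$. If also $v<1/25$, then $d(x)\lesssim s^2+v$.*

**Proof.** Write $d=d(x)$. By (4.1) and (2.1), some $x'\in F(x,d)$ satisfies
$$p(x)+d\le p(x')+C(sd+s^2).$$
Take $c=1/(20C)$. We may assume $d\ge20Cs^2$, since otherwise both claims hold. Then $p(x')\ge p(x)+0.9d$, which proves the first claim.

For $0\le\lambda\le1$ let $b=x+\lambda(x'-x)$. Concavity gives $p(b)\ge p(x)+0.9\lambda d$. The Lipschitz bound gives $p(\frac{x+b}2)\le p(x)+0.5\lambda d$. Hence
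$$v\ge0.4\lambda d-\lambda^2d^2 .$$
If $d\ge0.2$, the choice $\lambda d=0.2$ contradicts $v<1/25$. Thus $d<0.2$, and $\lambda=1$ gives $d\le5v$. ∎

## 5 Upper bounds for ERM

In this section constants may depend on $L$ and $\sigma$, but not on $K$.

**Proof of Theorem A.** Put
$$a=f^*,\qquad \theta=K^{-1/2},\qquad t=\theta^2NR^2\in[1,N],\qquad \Xi(h)=P_N\xi h-\mathbb E\xi h .$$
For $x\in F$, convexity gives
$$\mathcal E(x)=\|x-a\|^2-2\mathbb E\xi(x-a)\ge\|x-a\|^2 .$$
Expanding the square gives
$$P_N\ell_x-P_N\ell_a=\mathcal E(x)+\big(\|x-a\|_N^2-\|x-a\|^2\big)-2\Xi(x-a). \tag{5.1}$$
Under either hypothesis, $W(R)\lesssim\theta R$; in part 1 this follows from (4.1) and (2.1). By Theorem 2.1, with probability at least $1-e^{-t}$,
$$\sup_{x\in F(a,R)}\big|\|x-a\|_N^2-\|x-a\|^2\big|\le C\theta R^2. \tag{5.2}$$

We shall show that, with probability at least $1-3e^{-t}$, every $x\in F$ with $\mathcal E(x)=R^2$ has a competitor $x'\in F$ such that
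$$\mathcal E(x')\le3R^2/4,\qquad\Xi(x-x')\le C\theta R^2. \tag{5.3}$$
This suffices. For large $K$, (5.1)–(5.3) give $P_N\ell_{x'}\le P_N\ell_x-R^2/8$. Choose $x_0\in F$ with $\mathcal E(x_0)\le R^2$ whose empirical risk is within $R^2/16$ of the infimum over that sublevel set. Suppose an empirical minimizer $\hat f$ has $\mathcal E(\hat f)>R^2$. Then the segment $[x_0,\hat f]$ contains a point $x$ with $\mathcal E(x)=R^2$, and $P_N\ell_x\le P_N\ell_{x_0}$ by convexity. Its competitor contradicts the choice of $x_0$.

*The competitor in part 2.* Discard the elements of $T$ that are not needed for the inclusion. Then $T\subset F-F$ and $\|h\|\le2R$ on $T$. By Theorem 2.1, $\sup_T|\Xi|\le C\theta R^2$ with probability at least $1-e^{-t}$. Write $x=x'+h$ with $h\in T$ and $x'\in F(a,\theta^2R^2)$. Since $\mathcal E(x')\le\theta^4R^4+2\sigma\theta^2R^2$, (5.3) follows.

*The competitor in part 1.* Here $s,\rho,\sqrt v\le\theta R$. Let $T$ be the net of $F(a,R)$ from Lemma 4.1 with $k=N$. By (2.1), its radius $\varepsilon$ and $\tau w(T)$ are at most $C\theta R^2$. For $b\in T$ put
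$$m_b=\frac{a+b}2,\qquad Q_b=F(b,\varepsilon)-b,\qquad Q_b'=F(m_b,d(m_b))-m_b .$$
By Lemma 4.5, all these sets have radius at most $C\theta R^2$.

Let $\nu^2=P_N\xi^2$. We have $\Pr(\nu^2>2\sigma^2)\le2^Ne^{-2N}\le e^{-N}$. Apply Theorem 2.2 to the matrix with rows $X_i$ and to each of the at most $2e^N$ sets above. Its conclusion is uniform in $z$, so it applies to the direction of $(\xi_i)_{i\le N}$ despite the dependence on the design. Also $|\mathbb E\xi h|\le\sigma\|h\|$. Finally, apply Theorem 2.1 to $T-a$. Altogether, with probability at least $1-3e^{-t}$, we have $\nu\le2\sigma$ and
$$\Big|\sup_{h\in Q}\Xi(h)-\nu\tau w(Q)\Big|\le C\theta R^2,\qquad|\Xi(b-a)|\le C\theta R^2 \tag{5.4}$$
for all $b\in T$ and $Q\in\{Q_b,Q_b'\}$.

Given $x$ with $\mathcal E(x)=R^2$, choose $b\in T$ with $x-b\in Q_b$. Choose $x'$ so that $x'-m_b$ maximizes $\Xi$ on $Q_b'$. Then $\|x'-\frac{a+x}2\|\le C\theta R^2$, and therefore
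$$\mathcal E(x')\le R^2/2+C\theta R^2\le3R^2/4 .$$
We have $\tau w(Q_b)\le p(b)+\varepsilon$ and $\tau w(Q_b')\ge p(m_b)$. Since $x-x'=(x-b)+\frac12(b-a)-(x'-m_b)$, (5.4) yields
$$\Xi(x-x')\le\nu\big(p(b)-p(m_b)\big)+C\theta R^2 .$$
The slopes of $p$ decrease along the segment from $a$ to $b$. Hence
$$p(b)-p(m_b)\le\frac{p(a+\theta(b-a))-p(a+\frac\theta2(b-a))}{\theta}\le\frac{v+\theta^2R^2}{\theta}\le2\theta R^2 .$$
This proves (5.3). ∎

## 6 Lower bounds

Below, $\zeta$ is a standard gaussian variable independent of $X$. Note that $\|\zeta\|_{\psi_2}=\sqrt{8/3}<5/3$. We begin by separating the signal from the noise for gaussian classes.

**Lemma 6.1.** *Let $F$ be gaussian, $N\ge C$, $m\in F$, $\|u\|\le1/2$ and $R\le1$. The target*
$$Y=\langle m+u,X\rangle+(1-\|u\|^2)^{1/2}\zeta$$
*is admissible. The sample can be realized together with a standard gaussian vector $g$ and a variable $\nu>0$, neither depending on $u$, so that with probability at least $0.99$, for all $x\in F(m,R)$,*
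$$\Big|\frac{P_N\ell_m-P_N\ell_x}{2\nu}-\Big(\langle\tau g+u,x-m\rangle-\frac{\|x-m\|^2}2\Big)\Big|\le C\big(\tau R+RW(R)+W(R)^2\big).$$

**Proof.** The variable $y=Y-\langle m,X\rangle$ is standard gaussian. Hence $\xi$ is centred gaussian with variance at most $1$, and $Y$ is admissible.

Since $\mathbb EyX=u$, we may realize the sample as $X_i=y_iu+\Sigma G_i$. Here $\Sigma=(I-uu^{\mathsf T})^{1/2}$, and the $y_i$ and $G_i$ are independent and standard gaussian. Set
$$\nu^2=\frac1N\sum_i y_i^2,\qquad g=\frac\tau\nu\sum_i y_iG_i .$$
Then $g$ is standard gaussian, and for $h=x-m$,
$$\frac{P_N\ell_m-P_N\ell_x}{2\nu}=\langle\nu u+\tau\Sigma g,h\rangle-\frac{\|h\|_N^2}{2\nu}.$$
The matrix $I-\Sigma$ has rank at most one and norm at most one. So, with probability at least $0.995$, we have $\|g-\Sigma g\|\le C$ and $|\nu-1|\le C\tau\le1/2$. Apply Theorem 2.1 with $t=6$ to the quadratic term. ∎

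### 6.1 The term $s^2$

**Proposition 6.2.** *Given $L,B\ge1$, there is $M=M(L,B)\ge3$ with the following property. Suppose that*
$$M^4\tau\le r\le1,\qquad\tau S(r)\ge Mr^2,\qquad W(r)\le B(\tau S(r)+b),\qquad0\le b\le r/M .$$
*Suppose also that either $F$ is gaussian or $b\le BM^2r^2$. Then $\varphi(F)\ge r^2/512$.*

**Proof.** Write $A=F(0,r)$, $S_k=S_k(r)$ and $\delta=M^{-3/2}$. Note that $\delta^2N\ge M^5$. Let $\eta\in(0,1)$ be an absolute constant, fixed in case (a) below. We choose a level $k$ as follows.

- **Case (a).** If $S_{\delta k}\le\eta S_k$ for some $k\in\{N,\delta N\}$, take the largest such $k$.
- **Case (b).** Otherwise take $k=\delta^2N$.

In both cases $S_k\ge\eta^2S_N$. Let $Z$ be given by Lemma 3.2 at level $k$, and set
$$\alpha=\frac{r^2}{8S_k},\qquad u=\alpha Z,\qquad\beta=\frac\alpha\tau .$$
Then
$$\alpha S_N\le\frac{r^2}{8\eta^2},\qquad\beta\le\frac1{8\eta^2M}. \tag{6.1}$$

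The variable $H=\sup_A\langle u,h\rangle$ has mean $r^2/8$ and standard deviation at most $\alpha r$. For large $M$, the event
$$\mathcal G=\{r^2/16\le H\le r^2/4,\ \ \|u\|\le20\alpha\sqrt k\}$$
therefore has probability at least $0.99$. On this event $\|u\|\le20\beta\le1/(3L)$.

On $\mathcal G$ use the target $Y=u(X)+\zeta$. The one exception is case (b) for a gaussian class, where we use the target of Lemma 6.1 with $m=0$. Off $\mathcal G$ use $Y=\zeta$. On $\mathcal G$ the risk of $h$ equals a constant minus $2\langle u,h\rangle-\|h\|^2$, so $f^*$ is the nearest point to $u$ in $F$. In particular $\|u-f^*\|\le\|u\|$, and all these targets are admissible.

Fix a measurable choice $\hat f$ of empirical minimizer, and let
$$\mathcal S=\mathcal G\cap\{\mathcal E(\hat f)\le r^2/512\}.$$
It suffices to prove $\Pr(\mathcal S)\le0.4$. Some value of $u$ allowed by $\mathcal G$ then has success probability below $1/2$.

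On $\mathcal G$ we have $\|f^*\|^2\le\langle u,f^*\rangle\le H\max\{1,\|f^*\|/r\}$, which forces $\|f^*\|\le r/2$. Multiplying the point that attains $H$ by $H/r^2$ shows that
$$2\langle u,f^*\rangle-\|f^*\|^2\ge H^2/r^2\ge r^2/256 .$$
Since $\|\hat f-f^*\|^2\le\mathcal E(\hat f)$, it follows that
$$\hat f\in A\quad\text{and}\quad\langle u,\hat f\rangle\ge r^2/1024\qquad\text{on }\mathcal S. \tag{6.2}$$

*Case (a).* Here the sample carries too little information about $u$. We use a mutual information bound in the manner of [16].

Put $\tilde f=\hat f\,1_{\mathcal S}\in A$. Given $J$, this vector is independent of $g'$, so $\mathbb E\langle u,\tilde f\rangle=\alpha\mathbb E\langle g',\tilde f\rangle$. The relative entropy of the sample, with respect to its law when $Y=\zeta$, is at most $N\|u\|^2/2$. The indicator $1_{\mathcal S}$ adds at most $\log2$ to the information. Thus, for large $M$,
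$$I(g';\tilde f)\le\tfrac N2\mathbb E\|u\|^2+\log2\le\beta^2k+\log2\le\delta k .$$

Let $\pi$ map $A$ to its net at level $\delta k$, whose radius is $\varepsilon=CS_{\delta k}/\sqrt{\delta k}$. Then $\mathbb E\langle g',\pi\tilde f\rangle\le S_{\delta k}$. The variational formula for relative entropy gives, for every $\lambda>0$,
$$\lambda\,\mathbb E\langle g',\tilde f-\pi\tilde f\rangle\le I(g';\tilde f)+\lambda^2\varepsilon^2/2 .$$
Optimizing in $\lambda$ bounds this expectation by $\varepsilon\sqrt{2\delta k}$. Hence
$$\mathbb E\langle u,\tilde f\rangle\le C\alpha S_{\delta k}\le C\eta r^2,$$
where $C$ is absolute and independent of $\eta$. By (6.2), $\Pr(\mathcal S)\le1024C\eta$. Fix $\eta$ so that this is at most $0.4$.

*Case (b).* Constants may now depend on $L$ and $B$, but not on $M$. Since $S_k\le r\sqrt{2k}$, we have $\tau S_N\lesssim\delta r$, and therefore $W(r)\lesssim r/M$. Define
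$$\varepsilon_0=\tau S_N\ \text{ if $F$ is gaussian},\qquad\varepsilon_0=\tau S_N+b\ \text{ otherwise}.$$
By (6.1), $\alpha\sqrt k\,\tau S_N=\delta\alpha S_N\lesssim\delta r^2$. In the non-gaussian case, also $\alpha\sqrt k\,b=\beta\delta b\lesssim M\delta r^2$. In either case,
$$\alpha\sqrt k\,\varepsilon_0\lesssim r^2/\sqrt M. \tag{6.3}$$

If $F$ is gaussian, let $\iota$ be the identity and take $g$ from Lemma 6.1. Otherwise let $\iota h=\tau(h(X_i))_{i\le N}$ and $g=(\zeta_i)_{i\le N}$. In both cases $g$, $\iota$ and $u$ are independent. Set
$$\Psi_u(h)=\tau\langle g,\iota h\rangle+\langle u,h\rangle-\|h\|^2/2 .$$

For each $u$ allowed by $\mathcal G$, with probability at least $0.99$, a positive multiple of $P_N\ell_0-P_N\ell_h$ differs from $\Psi_u(h)$, uniformly on $A$, by at most
$$\Delta\lesssim r^2/\sqrt M. \tag{6.4}$$
For gaussian classes this is Lemma 6.1. Otherwise the multiple is $1/2$, and the difference equals
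$$(P_Nuh-\mathbb Euh)-\tfrac12\big(\|h\|_N^2-\|h\|^2\big).$$
Theorem 2.1 bounds it by $C\|u\|(W(r)+\tau r)+Cr^2/M$. Since $W(r)\le B\varepsilon_0$ in this case, (6.3) gives (6.4).

Let $T$ be the net of $A$ at level $\gamma N$, for a small $\gamma=\gamma(L)$. Its radius is at most $C\tau S_N$. With probability at least $0.99$, the hypotheses of Lemma 3.1 hold with $\varepsilon=C\varepsilon_0$, and $w(\iota T)\le2S_N$. This is immediate when $\iota$ is the identity. In the other case, Bernstein's inequality and a union bound show that $\iota$ preserves distances in $T$ up to a factor $2$. Theorem 2.1, applied to the differences between points of $A$ and their nearest net points, then bounds $\|\iota h-\iota t\|$ by $C(\tau S_N+W(r))\le C\varepsilon_0$.

Condition on such an $\iota$, and put $V(u)=\max_A\Psi_u$. Lemma 3.1 with $2\beta$ in place of $\beta$, together with (6.1) and (6.3), gives
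$$\mathbb EV(2u)-\mathbb EV(0)\le16\beta\alpha S_N+6\alpha\varepsilon\sqrt{2k}\lesssim r^2/\sqrt M .$$
Let $h_0$ maximize $\Psi_0$ on $A$. It is independent of $u$, so $\mathbb E\langle u,h_0\rangle=0$ and $\mathbb E\langle u,h_0\rangle^2\le\alpha^2r^2$. The variable
$$D=V(2u)-V(0)-2\langle u,h_0\rangle$$
is nonnegative and has mean at most $Cr^2/\sqrt M$. By Markov's inequality, $D+|\langle u,h_0\rangle|\lesssim r^2/\sqrt M$ with probability at least $0.98$.

Suppose these events and $\mathcal S$ all occur. Then
$$\Psi_u(\hat f)\ge V(0)+\langle u,h_0\rangle-2\Delta,\qquad V(2u)\ge\Psi_u(\hat f)+\langle u,\hat f\rangle .$$
Consequently,
$$\langle u,\hat f\rangle\le D+\langle u,h_0\rangle+2\Delta\lesssim r^2/\sqrt M .$$
For large $M$ this contradicts (6.2). Hence $\Pr(\mathcal S)\le0.04$. ∎

### 6.2 The term $v$

**Proposition 6.3.** *There are absolute constants $c,C$ such that, if $F$ is gaussian and $s+\rho\le c$, then $\varphi(F)\ge v-C(s+\rho)^2$.*

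**Proof.** Put $r=s+\rho\ge\tau$ and $R=K_0r\le1$, where $K_0$ is an absolute constant chosen below. Fix $a,b\in F$ and let $m=(a+b)/2$. By Lemma 4.2 there is $z$ with $\|z\|\le1$ such that
$$p(x)\le p(m)+\langle z,x-m\rangle\qquad\text{for all }x. \tag{6.5}$$
Use the target of Lemma 6.1 with $u=-z/2$, and write
$$\Psi(x)=\langle\tau g+u,x-m\rangle-\|x-m\|^2/2 .$$
By (4.1) we have $W(R)\lesssim r$, so the error in Lemma 6.1 is at most $CrR$.

Let $d=d(m)$. By Lemma 4.5, $d\lesssim r$, so $d<R$ for large $K_0$. Let $x_0$ maximize $\langle g,\cdot\rangle$ on $F(m,d)$. With probability at least $0.99$, Chebyshev's inequality gives $\tau\langle g,x_0-m\rangle\ge p(m)+d-10\tau d$. Hence
$$\Psi(x_0)\ge p(m)+d/2-Cr^2 .$$
By Lemma 4.3, Markov's inequality and (6.5), with probability at least $0.99$ every $x\in F(m,R)$ satisfies
$$\Psi(x)\le p(m)+\tfrac12\langle z,x-m\rangle-\tfrac12\|x-m\|^2+CrR .$$
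None of these constants depends on $K_0$. So for large $K_0$, with probability at least $0.97$, every $x\in F(m,R)$ with $P_N\ell_x\le P_N\ell_{x_0}$ satisfies
$$\langle z,x-m\rangle\ge d+\|x-m\|^2-R^2/2. \tag{6.6}$$

On this event every empirical minimizer has $\langle z,\hat f-m\rangle\ge-R^2/2$. If $\hat f\in F(m,R)$, this follows directly from (6.6). Otherwise, let $x$ be the point of $[x_0,\hat f]$ at distance $R$ from $m$. By convexity, (6.6) applies to $x$ and gives
$$\langle z,x-m\rangle>d\ge\langle z,x_0-m\rangle .$$
Thus $\langle z,\cdot-m\rangle$ increases along the segment and is positive at $\hat f$.

The risk of any $x$ is $1+\langle z,x-m\rangle+\|x-m\|^2$. Since $m-a=b-m$, (6.5) gives
$$\mathcal E(\hat f)\ge\mathcal E(\hat f)-\mathcal E(a)\ge\langle z,b-m\rangle-\|a-m\|^2-\frac{R^2}2\ge p(b)-p(m)-\|a-b\|^2-\frac{R^2}2 .$$
Take the supremum over $a$ and $b$. ∎

### 6.3 Proofs of Theorems B and C

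**Proof of Theorem B, part 1.** If $3K\Phi\le1$, the upper bound is Theorem A with $R^2=3K\Phi$. Otherwise it is trivial. For the lower bound, it suffices to show that $\Phi\lesssim r_0^2$ whenever $r_0^2>\varphi(F)$ and $\tau\le r_0\le c$.

We first claim that $W(r_0)\le Cr_0$. If every $f\in F$ has $\|f\|<4r_0$, this follows from the assumption on $w(F)$. Otherwise fix $f\in F$ with $\|f\|=4r_0$, and let $\Gamma$ have rows $X_i$. Suppose that $W(r_0)/r_0$ exceeds a large constant. By Theorem 2.2 and Markov's inequality, with probability greater than $1/2$,
$$\Gamma f\in12r_0\sqrt N B_2^N\subset\Gamma F(0,r_0).$$
Choose $h\in F(0,r_0)$ with $\Gamma h=\Gamma f$. Then $(f-h)/2\in F$ is an empirical minimizer for the target $Y=0$, and its excess risk exceeds $r_0^2$. This contradicts $r_0^2>\varphi(F)$ and proves the claim.

It follows that $W(d)\le C(d+r_0)$ for all $d$. With $T$ and $\varepsilon=C\tau S(R)$ from Lemma 4.1, we have $F(0,R)\subset T+2F(0,\varepsilon)$. Therefore
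$$W(R)\le B_0\big(\tau S(R)+r_0\big)\qquad\text{for all }R, \tag{6.7}$$
where $B_0$ is absolute.

Let $M$ be the constant of Proposition 6.2 for $L=2$ and $B=B_0$. Put $r=M^4r_0$ and $b=r_0$. If $s>Mr$, then $\tau S(r)\ge Mr^2$ by (2.1). The proposition then gives $\varphi(F)\ge r^2/512>r_0^2$, a contradiction. Thus $s\le M^5r_0$.

For small $c$ we have $B_0s\le1$. By (6.7) and (2.1),
$$\rho=\sup_d\,(W(d)-d)\le B_0(s^2+r_0)\lesssim r_0 .$$
Finally, Proposition 6.3 gives $v\lesssim r_0^2$. ∎

**Proof of Theorem B, part 2.** The upper bound follows from part 2 of Theorem A with $R=2Kr_*$ and $T=F(f^*,R)-f^*$.

For the lower bound, Corollary 4.4 gives $s\sim_Br_*$. Enlarge $B$ so that it exceeds the constant in (4.1), and apply Proposition 6.2 with $r=s/M$ and $b=\rho$. We have $\tau S(r)\ge Mr^2$ by (2.1), and $b\le Bs^2=BM^2r^2$. The conditions $M^4\tau\le r\le1$ and $b\le r/M$ hold for suitable $c_1,c_2$. Hence $\varphi(F)\ge s^2/(512M^2)$. ∎

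**Proof of Theorem C.** Work in $\mathbb Re_0\oplus\mathbb R^{N^2}$. Put
$$Q=N^{-1}B_2^{N^2},\qquad q=w(Q)\in[1/2,1],\qquad\lambda=N^{-1/4}/4,\qquad I=[-\lambda,\lambda]e_0,$$
and let $F_1=\operatorname{conv}(I\cup Q)$ and $F_2=I+Q$. Then $F_1\subset F_2\subset2F_1$. For $r\ge1/N$, both classes satisfy $q\le w(F_i(0,r))\le q+r$. Hence $r_*^2\sim\tau$ for both.

*The class $F_2$.* For $x\in F_2$, the set $F_2(x,2/N)$ contains a translate of $Q$, while $w(F_2(x,d))\le q+d$ for every $d$. Thus
$$\tau q-2/N\le p(x)\le\tau q ,$$
so $v\le2/N$ and $\rho^2\le1/N$. Also $S(r)\le r+\sqrt2\,\tau$, which gives $s\le2\tau$. Therefore $\Phi\le7/N$, and part 1 of Theorem A applies. Under an isotropic $L$-subgaussian design, use part 2 instead, with $T=[-R,R]e_0$ and $R=C(L)\tau$.

*The class $F_1$.* Here $p(0)\ge\tau q-1/N$. On the other hand,
$$F_1(\lambda e_0/2,d)\subset[\lambda/2-d,\lambda/2+d]e_0+(1/2+d/\lambda)Q .$$
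For large $N$ we have $\tau+\tau/\lambda\le1$, so $p(\lambda e_0/2)\le\tau q/2$. Taking $a=\lambda e_0$ and $b=0$ gives
$$v\ge\tau q/2-1/N-\lambda^2\ge\tau/8 .$$
Since $w(F_1)\le2\le\lambda\sqrt N$, Theorem B and (1.1) yield $\varphi(F_1)\sim N^{-1/2}$. ∎
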